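# Solving Imperfect-Information Games with Networks That Represent Only the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep Counterfactual Regret Minimization* replaces abstraction with neural networks, but its guarantee asks the networks to fit the regrets of every iteration, and it weakens with the number of information sets. This paper asks whether it is enough for a network to represent the final strategy. The answer depends on which equilibrium is meant. For a Nash equilibrium, the number of samples must be nearly linear in the number of information sets, even with only two candidates. For the usual entropy-regularized equilibria, it must be exponential in the inverse temperature. We introduce the *blended equilibrium*, for which representation is enough. Our algorithm finds an $\epsilon$-Nash equilibrium of the full game from $\tilde O(Wd/\epsilon^4)$ sampled deals, where $d$ is the description length of the networks and $W$ bounds the size of one external-sampling traversal. No regrets, values or best responses need be representable. We also prove that $\Omega(Wd/\epsilon^4)$ deals are necessary for every algorithm and every regularizer that selects a unique $\epsilon$-Nash equilibrium.

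## 1 Introduction

Large imperfect-information games are solved by approximation. For many years the approximation was an abstraction: similar situations were merged, and the smaller game was solved with counterfactual regret minimization (CFR) (Zinkevich et al., 2007). Deep CFR (Brown et al., 2019) showed that a neural network can take the place of the abstraction. About $10^5$ parameters sufficed for low exploitability in a poker game with more than $10^9$ information sets (infosets).

The theory of Deep CFR does not explain this compression. Its error bound and the memory it assumes are both proportional to the number of infosets. It also needs the network to fit the regrets on every iteration, and regrets can be far more complicated than the equilibrium. A balanced strategy may be simple, while the way to punish an unbalanced one depends on every detail of the cards.

One would like a guarantee of the kind that holds in supervised learning, where it is enough that the network can represent the answer. Practice already leans on this hope: Brown et al. chose parts of their architecture by fitting precomputed equilibrium strategies. The obstacle is that exploitability is measured against all opponents, including those that no small network can express. A strategy can be safe against every network and still lose heavily.

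This paper determines when representing the answer is enough, and at what cost. We show that it is not enough for Nash equilibria, and is exponentially costly for the regularized equilibria used in practice. We then define a different target and give an algorithm, *Forecast Play*, that needs only an approximation of that target. Its samples, memory and number of training runs do not depend on the number of infosets. Its sample complexity is optimal up to a factor $O(\ln^2W)$, over all algorithms and over all rules for choosing the target that satisfy one consistency condition.

## 2 Notation and Background

We consider finite two-player zero-sum extensive-form games with perfect recall. The actions at infoset $I$ are $A(I)$, and player 1's payoff at leaf $z$ is $u(z)\in[-1,1]$. The probability of reaching $z$ is $P_{x,y}(z)=c(z)x(z)y(z)$, where $c(z)>0$, $x(z)$ and $y(z)$ are the contributions of chance, player 1 and player 2. We identify strategies with their reach vectors $x$ and $y$, and omit the argument $z$ in sums. By perfect recall each player's reach vectors form a polytope (von Stengel, 1996), so an average of strategies is a strategy.

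The expected payoff is $u(x,y)=\sum_z cxyu$. The *total exploitability* of a profile is
$$e(x,y)=\max_{x'}u(x',y)-\min_{y'}u(x,y'),$$
and the profile is an *$\epsilon$-Nash equilibrium* if $e(x,y)\le\epsilon$. We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

The networks available to player $p$ define a finite set of strategies $\Pi_p$, and we let $d=\ln(|\Pi_1||\Pi_2|)$. Thus $d$ is at most the number of bits in the two networks' weights. No other structure is assumed.

### 2.1 Deals and Width

Let $\mu_1,\mu_2$ be the strategies that act uniformly at random. A game has *width* at most $W$ if $\mu_p(z)\ge1/W$ for all $p$ and $z$. We take $W\ge3$. An external-sampling traversal (Lanctot et al., 2009) visits at most $W$ leaves. In poker, $W$ depends on the betting rules and not on the deck.

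A *deal* $\omega$ samples one outcome at each chance node and keeps all actions of both players. We identify it with its set of leaves, so $\Pr(z\in\omega)=c(z)$. The observed payoffs $u_\omega(z)\in[-1,1]$ may be random, with mean $u(z)$ given $z\in\omega$. This models cards that nobody sees before the showdown. For all strategies,
$$\sum_{z\in\omega}x(z)y(z)=1. \tag{1}$$
Taking $x=\mu_1$ and $y=\mu_2$ shows that a deal has at most $W^2$ leaves.

### 2.2 Entropy-Regularized Equilibria

Define
$$\Psi_1(x;y)=\sum_z cxy\ln\frac{x}{\mu_1},\qquad \Psi_2(y;x)=\sum_z cxy\ln\frac{y}{\mu_2}.$$
Each is a KL divergence between distributions on leaves and lies in $[0,\ln W]$. An *on-policy equilibrium* at temperature $\tau$ is a saddle point of $u(x,y)-\tau\Psi_1(x;y)+\tau\Psi_2(y;x)$ (Perolat et al., 2021; Sokota et al., 2023). In a *logit agent quantal response equilibrium* (QRE), each action has probability proportional to $\exp(Q/\tau)$, where $Q$ is its expected payoff to the acting player given the infoset (McKelvey & Palfrey, 1998).

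## 3 Related Work

The guarantees for Regression CFR (Waugh et al., 2015; D'Orazio et al., 2020) and Deep CFR sum the errors of regret estimates over infosets. Deep CFR's error term compares the network with the best of *all* functions on every iteration. Without function approximation, the optimal sample complexity is linear in the number of infosets (Bai et al., 2022; Fiegel et al., 2023). For abstractions, refinement can increase exploitability (Waugh et al., 2009). The bounds of Kroer & Sandholm (2018) depend on how well payoffs and chance probabilities are preserved.

In Markov games with observed states, general function approximation has been analyzed under realizability of best-response values together with completeness (Jin et al., 2022; Xiong et al., 2022). Recent work on KL-regularized games assumes that the payoff function is realizable (Zhang et al., 2026).

The closest idea is that of Zhan et al. (2022). In single-agent offline reinforcement learning, they use regularization so that only the regularized optimum's density ratio and value function need be realizable. We build on that principle. With hidden information and an adversary, the choice of regularizer decides whether the cost is polynomial or exponential.

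Several tools are also borrowed. Our regularizer is a weighted dilated entropy (Hoda et al., 2010); opponent-weighted versions appear in Fan et al. (2024). Reusing sampled trees is due to Kearns et al. (1999). The forecast update is the method of Juditsky & Nemirovski (2016) for monotone problems with a linear minimization oracle, applied to lifted features. The lower bounds use random-sign mixtures (Paninski, 2008), moment matching (Lepski et al., 1999), Assouad's method, and a correlation argument in the style of fingerprinting (Bun et al., 2014).

## 4 Description of the Forecast Play Algorithm

We first define the target. Fix $0<\tau\le1/\ln W$, and let $\tilde x=(x+\mu_1)/2$ and $\tilde y=(y+\mu_2)/2$. The *blended equilibrium* $(x^*,y^*)$ is the saddle point of
$$J(x,y)=u(x,y)-\tau\Psi_1(x;\tilde y)+\tau\Psi_2(y;\tilde x).$$
Each player's entropy is measured against an opponent who tosses a coin before the game and, on tails, plays uniformly. The uniform half pins down the strategy on lines of play that the opponent avoids but an exploiter might enter. The on-policy half makes the curvature of $J$ dominate the variance of sampled payoffs, up to a factor $O(1/\tau)$.

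We measure distance from the target by $D(x,y)=D_1(x)+D_2(y)$, where
$$D_1(x)=\mathrm{KL}(P_{x,\tilde y^*}\|P_{x^*,\tilde y^*}),\qquad D_2(y)=\mathrm{KL}(P_{\tilde x^*,y}\|P_{\tilde x^*,y^*}).$$

**Lemma 1.** *The blended equilibrium exists, is unique, and is positive at every leaf. For all strategies $x,y$,*
$$J(x^*,y)-J(x,y^*)=\tau D(x,y),\qquad e(x,y)\le2\tau\ln W+\sqrt{8W\,D(x,y)}.$$

Appendix B.1 gives the proof. The lemma says that a profile which does well against one fixed profile in the regularized game does well against every opponent in the real game.

Forecast Play draws $n$ deals once and keeps them as its memory. At each leaf it describes a strategy by two numbers,
$$X=\Big(x,\ \tfrac\tau2x\ln\tfrac{x}{\mu_1}\Big),\qquad Y=\Big(y,\ \tfrac\tau2y\ln\tfrac{y}{\mu_2}\Big).$$
Both vectors lie in the box $[0,1]\times[-1,1]$. Then $J=\mathbb E J_\omega$, where
$$J_\omega=\sum_{z\in\omega}\big(X^\top MY-\mu_2X_2+\mu_1Y_2\big),\qquad M=\begin{pmatrix}u_\omega(z)&1\\-1&0\end{pmatrix}. \tag{2}$$
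Let $\hat J$ be the average of $J_\omega$ over the memory.

At each leaf of each stored deal, the algorithm keeps *forecasts* $\bar X$ and $\bar Y$ in the same box. Forecasts need not come from any strategy, but (2) still defines $\hat J(X,\bar Y)$ and $\hat J(\bar X,Y)$. Each is a single-agent training objective on a fixed data set: a weighted payoff plus an entropy bonus.

**Algorithm 1: Forecast Play**

1. Draw and store $n$ independent deals. Set all forecasts to zero and $\eta=(10T)^{-1/2}$.
2. For $t=1,\dots,T$:
   - Train $x^t\in\Pi_1$ to maximize $\hat J(X,\bar Y^t)$.
   - Train $y^t\in\Pi_2$ to minimize $\hat J(\bar X^t,Y)$.
   - At each stored leaf, update the forecasts and clip them to the box:
$$\bar X^{t+1}=\mathrm{clip}\big(\bar X^t+\eta M(Y^t-\bar Y^t)\big),\qquad \bar Y^{t+1}=\mathrm{clip}\big(\bar Y^t-\eta M^\top(X^t-\bar X^t)\big).$$
3. Return $(x^t,y^t)$ for a uniformly random $t$.

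The output is a single pair of networks, and the memory does not grow with $T$.

Call a profile $(x^\circ,y^\circ)$ *$\delta$-accurate* if, for all strategies $x$ and $y$,
$$H^2(P_{x^\circ,y},P_{x^*,y})\le\delta\quad\text{and}\quad H^2(P_{x,y^\circ},P_{x,y^*})\le\delta.$$
Training need not find a global optimum. It only has to keep up with one such profile, fixed before the deals are drawn and unknown to the algorithm. The *excess loss* on iteration $t$ is
$$\epsilon^t=\big[\hat J(X^\circ,\bar Y^t)-\hat J(X^t,\bar Y^t)\big]+\big[\hat J(\bar X^t,Y^t)-\hat J(\bar X^t,Y^\circ)\big].$$

**Theorem 1.** *Fix a $\delta$-accurate profile, and let $\epsilon_{\mathcal L}\ge0$ satisfy $\mathbb E\frac1T\sum_t\epsilon^t\le\epsilon_{\mathcal L}$. The expected total exploitability of Forecast Play's output in the full game is at most*
$$2\tau\ln W+\frac{C}{\tau}\sqrt{W\Big(\delta+\frac dn\Big)}+C\sqrt{\frac W\tau\Big(\epsilon_{\mathcal L}+\frac{W^2}{\sqrt T}\Big)}.$$

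If the fixed profile lies in $\Pi_1\times\Pi_2$ and training is exact, then $\epsilon_{\mathcal L}=0$, however complicated the regrets and best responses are.

**Corollary 1.** *Let $0<\epsilon\le1$ and $\tau=\epsilon/(4\ln W)$. Suppose $\delta\le\epsilon^4/(CW\ln^2W)$ and $\epsilon_{\mathcal L}\le\epsilon^3/(CW\ln W)$. Then the expected total exploitability is at most $\epsilon$ whenever*
$$n\ge\frac{C\,Wd\ln^2W}{\epsilon^4}\quad\text{and}\quad T\ge\frac{C\,W^6\ln^2W}{\epsilon^6}.$$

The same analysis applies to abstraction.

**Corollary 2.** *Restrict the players to compact convex sets of strategies, such as those of a perfect-recall abstraction. If these sets contain a $\delta$-accurate profile, then the saddle point of $J$ on them has full-game exploitability at most $2\tau\ln W+C\sqrt{W\delta}/\tau$.*

This bound depends only on how well the abstraction expresses one profile, and it can only improve under refinement. Appendices B.2 and B.3 prove these three results.

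## 5 Lower Bounds

In this section the learner knows the tree, the chance probabilities and the classes $\Pi_p$. It learns about payoffs from $n$ deals, has unlimited computation, and may output any profile. An external-sampling or outcome-sampling traversal reveals part of one deal, so the bounds apply to Deep CFR and its variants.

Could a better target improve Corollary 1? A *selection rule* assigns a profile to each game. Call it *consistent* if its choice $(x,y)$ is unchanged by any change of payoffs that preserves $u(x',y)$ and $u(x,y')$ for all $x',y'$. Such a change cannot be felt by any unilateral deviation.

Any rule that selects the unique saddle point of $u+R$, with $R$ independent of the payoffs, is consistent. Indeed, the saddle-point inequalities involve only unilateral deviations. This remains true if strategies are constrained to tremble, and it covers the blended equilibrium.

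**Theorem 2.** *Let $W\ge3$, $d\ge2$ and $0<\epsilon\le1/192$. Take any consistent rule that selects an $\epsilon$-Nash equilibrium in every game of width at most $W$. For each $1\le n\le Wd/(C\epsilon^4)$ there are a tree of width at most $W$ and classes with $\ln(|\Pi_1||\Pi_2|)\le d$ with the following property. Every learner has expected total exploitability above $\epsilon$ in some game on that tree whose selected profile lies in $\Pi_1\times\Pi_2$.*

So the blended equilibrium is an optimal target, up to $O(\ln^2W)$. The familiar targets are much worse.

**Theorem 3.** *For each case below there are a tree of width at most 3 and classes with $|\Pi_1|=2$ and $|\Pi_2|=1$ such that the statement holds for every learner.*

*(a) Let $k\ge2$ and $N\ge250$ be integers and $n\le N^{k/(k+1)}$. In some game with $N+1$ infosets, $\Pi_1\times\Pi_2$ contains an exact Nash equilibrium, and the expected total exploitability is at least $1/(40k^2)$.*

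*(b) Let $\tau\le1/300$ and $n\le e^{1/(32\tau)}/100$. In some game, $\Pi_1\times\Pi_2$ contains an on-policy equilibrium at temperature $\tau$, and the expected total exploitability is at least $1/100$. The same holds for logit agent QRE.*

Appendix A gives the games, and Appendices B.4 and B.5 give the proofs. Table 1 collects the results.

| What the networks can represent | Deals needed for small exploitability $\epsilon$ |
|---|---|
| A Nash equilibrium | at least $N^{1-O(\sqrt\epsilon)}$ |
| An on-policy equilibrium or agent QRE | at least $e^{\Omega(1/\tau)}$ |
| Any consistently selected $\epsilon$-Nash equilibrium | $\Omega(Wd/\epsilon^4)$ |
| The blended equilibrium, $\tau=\epsilon/(4\ln W)$ | $O(Wd\ln^2W/\epsilon^4)$ |

*Table 1. Worst-case sample complexity in games with about $N$ infosets.*

## 6 Conclusions

A network that can represent one suitably regularized equilibrium is enough to solve an imperfect-information game, at a cost independent of the number of infosets. The best possible cost is $\tilde\Theta(Wd/\epsilon^4)$ deals.

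As in Deep CFR, the running time depends on a training routine that we do not analyze, and we report no experiments. We do not claim that the dependence on $\delta$, $\epsilon_{\mathcal L}$ or $T$ is tight. The width can be exponential in the length of the game, and Theorem 2 shows that removing it requires further assumptions or stronger access. One candidate, which our lower bounds do not cover, is a simulator that can redraw the hidden information at a chosen infoset.

## A Rules for the Lower-Bound Games

In each game player 2 may hold a private *label* $j$, uniform in $[N]$. Payoffs are to player 1 unless stated otherwise.

**Side bets.** Each label has a fixed sign $s_j$. Player 2 picks $b=\pm1$, and player 1 picks $a=\pm1$ without seeing $j$ or $b$. A side bet with *center* $(m,\bar b)\in[-1,1]^2$ gives the four leaves random payoffs $\xi_{ab}=\pm1$, with joint probability
$$\frac1{16}\Big(1+s_j\sum_{a,b}f_{ab}\xi_{ab}\Big),\qquad f_{ab}=\frac14(a-m)(b-\bar b).$$
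This is a distribution because $\sum|f_{ab}|=1$, and $\xi_{ab}$ has mean $s_jf_{ab}$.

Side bets have a *hiding property*. Suppose the $s_j$ are independent fair signs, independent of the centers. Given that the labels in a sample are distinct, all observed $\xi_{ab}$ are independent fair signs, whatever the centers are.

**The audit game.** Chance draws $k$ uniformly from $[K]$ and tosses a fair coin. On heads it draws $i$ uniformly from $[L]$. On tails it draws a label $j$, and player 2 sees $(k,j)$ and picks $(i,b)\in[L]\times\{\pm1\}$. Player 1 then sees only $(k,i)$ and picks $a=\pm1$. In the base game $\Gamma(g)$, heads pays $\gamma a$, where $\gamma$ is a random sign with mean $g_{ki}$, and tails pays zero. The width is $2L$.

**The two-candidate game.** Player 2 sees a label $j$ and passes or bets. Player 1 sees nothing and picks $a\in\{1,2\}$. A pass pays zero. A bet pays player 2 a random sign with mean $t_{j,a}$, drawn independently for the two values of $a$.

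**The rare-label game.** The parameters are $\rho$, $g\in[0,1]$ and $\theta=\pm1$. With probability $\rho$ player 2 receives a special label, and otherwise an ordinary label $j\in[N]$. Player 2 passes, for payoff zero, or bets $b=\pm1$. After a bet, player 1 picks $a=\pm1$ without seeing the label or $b$. The special label pays $g\theta a$. An ordinary label pays $1/32$ plus half of a side bet with center $(\theta/2,0)$, so its mean payoff is
$$\tfrac1{32}+\tfrac18s_jb\,(a-\theta/2).$$

## B Proofs of Theorems

Throughout B.1–B.3, $\tau\le1$ and $\tau\ln W\le1$. Statements for player 1 hold symmetrically for player 2. For $a\ge0$, $b>0$ and $V\ge\max\{1,a/b\}$ we use
$$(\sqrt a-\sqrt b)^2\le a\ln\frac ab-a+b\le(2+\ln V)(\sqrt a-\sqrt b)^2. \tag{3}$$
To check this, put $s=\sqrt{a/b}$ and $F(s)=2s^2\ln s-s^2+1$. The left inequality reduces to $s\ln s\ge s-1$. The right one follows from Taylor's theorem, since $F(1)=F'(1)=0$ and $F''(s)=4+4\ln s$.

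### B.1 Proof of Lemma 1

Since $\tilde x,\tilde y>0$, the continuous function $J$ is strictly concave in $x$ and strictly convex in $y$. It therefore has a unique saddle point.

Because $-\mu_2/e\le y\ln(y/\mu_2)\le y\ln W$, every strategy $y$ satisfies
$$|Y_2|\le\tilde y,\qquad |u_\omega y+Y_2|\le3\tilde y. \tag{4}$$
Put $q=uy^*+Y_2^*$, so that $|q|\le3\tilde y^*$. Up to a term independent of $x$,
$$J(x,y^*)=\sum_z c\,x\Big(q-\tau\tilde y^*\ln\frac x{\mu_1}\Big).$$
If $x^*$ vanished at a leaf, moving toward $\mu_1$ would increase this expression at an infinite rate. So $x^*>0$, and $x^*$ lies in the relative interior of the strategy polytope. Using $\sum c\tilde y^*(x-x^*)=0$, the first-order condition is
$$\sum_zc\,(x-x^*)\Big(q-\tau\tilde y^*\ln\frac{x^*}{\mu_1}\Big)=0\quad\text{for every strategy }x. \tag{5}$$
Substituting (5) and its counterpart for player 2 gives
$$J(x^*,y^*)-J(x,y^*)=\tau D_1(x),\qquad J(x^*,y)-J(x^*,y^*)=\tau D_2(y). \tag{6}$$
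Their sum is the first claim.

Since $|J-u|\le\tau\ln W$, we have $e(x^*,y^*)\le2\tau\ln W$. Every strategy $y'$ satisfies $y'\le1\le2W\tilde y^*$. The summands below are nonnegative, so
$$\mathrm{KL}(P_{x,y'}\|P_{x^*,y'})=\sum_zc\,y'\Big(x\ln\frac x{x^*}-x+x^*\Big)\le2WD_1(x).$$
Pinsker's inequality gives $|u(x,y')-u(x^*,y')|\le2\sqrt{WD_1(x)}$. Adding the bound for player 2 and using $\sqrt{D_1}+\sqrt{D_2}\le\sqrt{2D}$ proves the second claim. ∎

### B.2 Comparison with an Approximate Target

**Lemma 2.** *At every leaf, $\ln(1/x^*)\le12/\tau^2$. Hence every $\delta$-accurate profile has $D(x^\circ,y^\circ)\le28\delta/\tau^2$.*

*Proof.* Fix an infoset $I$ of player 1. Let $x_a$ follow $x^*$ except that it plays $a$ at $I$. Let $\mathbb E_a$ be expectation under $P_{x_a,\tilde y^*}$ given that $I$ is reached. The probability of reaching $I$ is positive and independent of $a$. Subtracting (5) for two actions shows that
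$$\mathbb E_a\big[q/\tilde y^*-\tau\ln(x^*/\mu_1)\big]$$
does not depend on $a$.

Let $\sigma(a)$ be the probability that $x^*$ gives to $a$ at $I$. Split $\ln(x^*/\mu_1)$ into the terms from decisions before, at and after $I$. The first part is constant by perfect recall. The second is $\ln(|A(I)|\sigma(a))$. The third is at most $\ln W$, and its expectation is a nonnegative sum of KL divergences. Since $|q/\tilde y^*|\le3$,
$$\tau|\ln\sigma(a)-\ln\sigma(a')|\le6+\tau\ln W\le7.$$
So $\sigma(a)\ge e^{-7/\tau}/|A(I)|$. A path contains at most $\log_2W\le1.5/\tau$ decisions of player 1 with more than one action. Multiplying along the path gives $\ln(1/x^*)\le\ln W+10.5/\tau^2\le12/\tau^2$. The last claim follows from (3) with $\ln V=12/\tau^2$. ∎

**Lemma 3.** *For strategies $x,x'$, let $w$ be the strategy $(x+x'+\mu_1)/3$. At every leaf,*
$$\|X-X'\|_\infty\le3\sqrt w\,\big|\sqrt x-\sqrt{x'}\big|.$$

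*Proof.* For $s\in(0,1]$, the derivative of $s^2\ln(s^2/\mu_1)$ lies between $-4e^{-3/2}\sqrt{\mu_1}$ and $2s(\ln W+1)$. After multiplication by $\tau/2$, its absolute value is at most $2s+\sqrt{\mu_1}$. Integrating between $\sqrt x$ and $\sqrt{x'}$ bounds $|X_2-X_2'|$ by
$$\big(\sqrt x+\sqrt{x'}+\sqrt{\mu_1}\big)\big|\sqrt x-\sqrt{x'}\big|.$$
This also bounds $|x-x'|$, and the first factor is at most $3\sqrt w$. ∎

Fix a $\delta$-accurate profile and define
$$G_\omega(x,y)=J_\omega(x^\circ,y)-J_\omega(x,y^\circ).$$
Let $G$ be its expectation and $\hat G$ its average over the memory.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, for all strategies $x,y$ and $D=D(x,y)$,*
$$G(x,y)\ge\tfrac34\tau D-C\delta/\tau,\qquad \mathbb E\,G_\omega(x,y)^2\le C_0(D+\delta).$$

*Proof.* Write $\alpha=\sqrt x-\sqrt{x^*}$ and $\beta=\sqrt{y^\circ}-\sqrt{y^*}$. Put
$$w_1=(x+x^*+\mu_1)/3,\qquad w_2=(y^\circ+y^*+\mu_2)/3.$$
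Since $y^\circ\le2y^*+2\beta^2$, both $v=\tilde y^\circ$ and $v=w_2$ satisfy $v\le2\tilde y^*+\beta^2$. For either choice, (3), the bound $\alpha^2\le x+x^*$ and $\delta$-accuracy give
$$\sum_zc\,v\alpha^2\le2D_1(x)+\sum_zc\,(x+x^*)\beta^2\le2D_1(x)+2\delta. \tag{7}$$

*The mean.* By (2) and (6),
$$J(x,y)=J(x^*,y^*)-\tau D_1(x)+\tau D_2(y)+\Delta(x,y),$$
where $\Delta(x,y)=\mathbb E\sum_{z\in\omega}(X-X^*)^\top M(Y-Y^*)$. Therefore
$$G(x,y)=\tau D-\tau D(x^\circ,y^\circ)+\Delta(x^\circ,y)-\Delta(x,y^\circ).$$
The absolute values of the entries of $M$ sum to at most 3. Lemma 3, Cauchy–Schwarz and (7) give
$$|\Delta(x,y^\circ)|\le27\sum_zc\sqrt{w_1w_2}\,|\alpha\beta|\le27\Big(\sum_zc\,w_2\alpha^2\Big)^{1/2}\Big(\sum_zc\,w_1\beta^2\Big)^{1/2}\le27\sqrt{(2D_1(x)+2\delta)\,\delta}.$$
This is at most $\frac\tau4D_1(x)+C\delta/\tau$. The symmetric bound on $\Delta(x^\circ,y)$ and Lemma 2 prove the first claim.

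*The second moment.* By (2),
$$J_\omega(x,y^\circ)-J_\omega(x^\circ,y^\circ)=\sum_{z\in\omega}\big[(x-x^\circ)(u_\omega y^\circ+Y_2^\circ)-2\tilde y^\circ(X_2-X_2^\circ)\big].$$
By (4), its absolute value is at most $5\sum_{z\in\omega}\tilde y^\circ\|X-X^\circ\|_\infty$. Lemma 3, Cauchy–Schwarz and (1) bound its square by
$$225\sum_{z\in\omega}\tilde y^\circ\big(\sqrt x-\sqrt{x^\circ}\big)^2.$$
Now use $(\sqrt x-\sqrt{x^\circ})^2\le2\alpha^2+2(\sqrt{x^\circ}-\sqrt{x^*})^2$. By (7) and $\delta$-accuracy, the expectation is at most $225(4D_1(x)+6\delta)$. The same argument applies to $J_\omega(x^\circ,y)-J_\omega(x^\circ,y^\circ)$, and $G_\omega$ is the difference of these two quantities. ∎

### B.3 Proofs of Theorem 1 and Corollaries 1 and 2

**Optimization.** Expanding (2) gives the identity
$$\hat G(x^t,y^t)=\epsilon^t+\frac1n\sum_{\text{stored leaves}}\Big[(X^\circ-\bar X^t)^\top M(Y^t-\bar Y^t)-(X^t-\bar X^t)^\top M(Y^\circ-\bar Y^t)\Big].$$
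At one stored leaf, put $v^t=(\bar X^t,\bar Y^t)$, $v^\circ=(X^\circ,Y^\circ)$ and
$$g^t=\big(M(Y^t-\bar Y^t),\,-M^\top(X^t-\bar X^t)\big).$$
The bracket equals $\langle v^\circ-v^t,g^t\rangle$. Clipping does not increase the distance to $v^\circ$, so
$$\|v^{t+1}-v^\circ\|^2\le\|v^t-v^\circ\|^2-2\eta\langle v^\circ-v^t,g^t\rangle+\eta^2\|g^t\|^2.$$
Here $\|v^1-v^\circ\|^2\le4$ and $\|g^t\|^2\le40$. Summing over $t$ bounds the total of the brackets by $2/\eta+20\eta T\le13\sqrt T$. There are at most $nW^2$ stored leaves, so
$$\mathbb E\frac1T\sum_t\hat G(x^t,y^t)\le\epsilon_{\mathcal L}+\frac{13W^2}{\sqrt T}. \tag{8}$$

**Generalization.** By (1), the two entropy terms on a single deal are KL divergences in $[0,\ln W]$. So $|J_\omega|\le2$ and $|G_\omega|\le4$. Let $\lambda=\tau/(4C_0)$, so that $\lambda|G_\omega|\le1$. For fixed $(x,y)$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ and Lemma 4 give
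$$\mathbb E\,e^{-\lambda G_\omega}\le\exp\Big(-\lambda\big[G-\tfrac\tau4(D+\delta)\big]\Big).$$
Define $Q(x,y)=G-\frac\tau4(D+\delta)-\hat G$. The deals are independent, so $\mathbb E\,e^{n\lambda Q}\le1$. Summing over $\Pi_1\times\Pi_2$ and applying Jensen's inequality yields
$$\mathbb E\max_{\Pi_1\times\Pi_2}Q\le\frac d{n\lambda}.$$

By Lemma 4, every pair in $\Pi_1\times\Pi_2$ satisfies $\frac\tau2D\le\hat G+\max Q+C\delta/\tau$. Apply this to the iterates, average, and use (8):
$$\mathbb E\frac1T\sum_tD(x^t,y^t)\le\frac C{\tau^2}\Big(\delta+\frac dn\Big)+\frac C\tau\Big(\epsilon_{\mathcal L}+\frac{W^2}{\sqrt T}\Big).$$
Theorem 1 follows from Lemma 1 and concavity of the square root.

Corollary 1 follows by substitution. For Corollary 2, the restricted saddle point satisfies $G(x,y)\le0$. Lemma 4 then gives $D\le C\delta/\tau^2$, and Lemma 1 gives the bound. ∎

### B.4 Proof of Theorem 2

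We first show that any rule must be sensitive to small changes in the payoffs. We then add hidden side bets that force the learner to reproduce the rule's choice.

Use the audit game with $K=\lfloor d/2\rfloor$, $L=\lfloor W/2\rfloor$ and $N\ge(n/\epsilon)^2$. Set
$$r=\lfloor(192\epsilon)^{-2}\rfloor,\qquad \alpha=8\epsilon/\sqrt r.$$
Then $\alpha r\le1/24$ and $\alpha^2\le C\epsilon^4$. We write $\operatorname{avg}$ for a uniform average.

**Step 1: the rule is sensitive.** Let $m_{ki}(g)$ be the mean of $a$ at $(k,i)$ in the profile selected for $\Gamma(g)$. Player 1 earns $\frac12\operatorname{avg}g_{ki}m_{ki}$ whatever player 2 does. The profile is an $\epsilon$-Nash equilibrium, so
$$\operatorname{avg}_{k,i}g_{ki}m_{ki}(g)\ge\operatorname{avg}_{k,i}|g_{ki}|-2\epsilon. \tag{9}$$
Draw $g_{ki}=\alpha\sum_{l=1}^r\theta_{kil}$ with independent fair signs $\theta_{kil}$. Khintchine's inequality gives $\mathbb E|g_{ki}|\ge\alpha\sqrt r/2=4\epsilon$. Taking expectations in (9),
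$$\operatorname{avg}_{k,i,l}\mathbb E[\theta_{kil}\,m_{ki}(g)]\ge\frac{2\epsilon}{\alpha r}=\frac1{4\sqrt r}.$$
We can therefore choose $(i_0,l_0)$, and fix all signs other than $\theta_k:=\theta_{ki_0l_0}$, so that
$$\operatorname{avg}_k\mathbb E_\theta[\theta_k\,m_k(\theta)]\ge\frac1{4\sqrt r}. \tag{10}$$
Here $\theta$ is uniform in $\{\pm1\}^K$ and $m_k(\theta)=m_{ki_0}(g(\theta))$. Let $\Pi_p$ consist of player $p$'s selected strategies in these $2^K$ games. Then $\ln(|\Pi_1||\Pi_2|)\le K\ln4\le d$.

**Step 2: side bets enforce the selection.** In the profile selected for $\theta$, let $\bar b_{kj}$ be the mean of $b$ given that player 2 picks $i_0$ at $(k,j)$. Set it to zero if $i_0$ is never picked there. Form the game $\Gamma_{\theta,s}$ by placing a side bet with center $(m_k(\theta),\bar b_{kj})$ on the tails leaves with $i=i_0$.

If either player follows the selected profile, the bets have mean zero whatever the other does. By consistency, the rule selects the same profile in $\Gamma_{\theta,s}$, and that profile lies in $\Pi_1\times\Pi_2$.

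Let $\hat m_k$ be the mean of $a$ at $(k,i_0)$ in the learner's output. At $(k,j)$, player 2 can pick $i_0$ and the better sign $b$, and win
$$\tfrac14|\hat m_k-m_k|+\tfrac14s_j\bar b_{kj}(\hat m_k-m_k).$$
On heads the learner earns at most $\operatorname{avg}|g_{ki}|$. By (9), the selected strategy guarantees player 1 at least $\frac12\operatorname{avg}|g_{ki}|-\epsilon$ overall. With $\zeta_k=\operatorname{avg}_js_j\bar b_{kj}$, the output's exploitability thus satisfies
$$e\ge\tfrac18\operatorname{avg}_k|\hat m_k-m_k(\theta)|-\epsilon-\tfrac14\operatorname{avg}_k|\zeta_k|. \tag{11}$$

**Step 3: the selection cannot be estimated.** Draw $\theta$ and $s$ independently and uniformly. Then $\mathbb E|\zeta_k|\le N^{-1/2}$. Let $P_\theta$ be the law of the data when all side-bet payoffs are replaced by independent fair signs. By the hiding property, the true law of the data given $\theta$ is within total variation $n^2/N$ of $P_\theta$.

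Let $\theta'$ be $\theta$ with coordinate $k$ flipped. The laws $P_\theta$ and $P_{\theta'}$ differ only on heads deals at $(k,i_0)$, which have probability $1/(2KL)$. On those deals the means of $\gamma$ lie in $[-\frac12,\frac12]$ and differ by $2\alpha$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac n{2KL}\cdot\frac{16\alpha^2}3\le\frac12.$$
The last step uses $KL\ge Wd/16$ and the assumed bound on $n$. By Pinsker's inequality the two laws overlap in mass at least $1/2$, so
$$\mathbb E_{P_\theta}|\hat m_k-m_k(\theta)|+\mathbb E_{P_{\theta'}}|\hat m_k-m_k(\theta')|\ge\tfrac12|m_k(\theta)-m_k(\theta')|.$$
Also $\mathbb E_\theta|m_k(\theta)-m_k(\theta')|\ge2\,\mathbb E_\theta[\theta_km_k(\theta)]$. Average over $\theta$ and $k$, use (10), and return to the true law:
$$\mathbb E\operatorname{avg}_k|\hat m_k-m_k(\theta)|\ge\frac1{8\sqrt r}-\frac{2n^2}N.$$
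Since $1/(64\sqrt r)\ge3\epsilon$, inequality (11) gives
$$\mathbb E\,e\ge3\epsilon-\epsilon-\frac{n^2}{4N}-\frac1{4\sqrt N}>\epsilon.$$
Some game $\Gamma_{\theta,s}$ attains at least this average. ∎

### B.5 Proof of Theorem 3

**(a)** We construct two distributions with the same first $k$ moments, only one of which takes a positive value. Let
$$t_i=\tfrac14\big(\cos(i\pi/k)-1\big)\quad(i=0,\dots,k),\qquad t_*=\frac1{8k^2}.$$
Let $\ell_i$ be the Lagrange coefficients, so that $p(t_*)=\sum_i\ell_ip(t_i)$ for every polynomial $p$ of degree at most $k$. Since $t_*>t_0=0>t_1>\dots>t_k$, the sign of $\ell_i$ is $(-1)^i$, and $\ell_0\ge1$. Taking $p=1$ gives $\sum\ell_i=1$. Taking the Chebyshev polynomial $p(t)=T_k(1+4t)$ gives
$$\sum_i|\ell_i|=T_k\Big(1+\frac1{2k^2}\Big)\le T_k\big(\cosh(1/k)\big)=\cosh1.$$
Hence $\Lambda=\sum_{i\text{ even}}\ell_i\le1.28$.

Let $\nu_0$ put mass $\ell_i/\Lambda$ on $t_i$ for even $i$. Let $\nu_1$ put mass $1/\Lambda$ on $t_*$ and $|\ell_i|/\Lambda$ on $t_i$ for odd $i$. These are probability distributions with the same first $k$ moments. Moreover $\nu_0$ is supported on $[-\frac12,0]$, and $\nu_0(\{0\})\,\nu_1(\{t_*\})\ge0.6$.

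In the two-candidate game, draw $\theta$ uniformly from $\{1,2\}$. Independently for each label, draw $t_{j,\theta}\sim\nu_0$ and $t_{j,3-\theta}\sim\nu_1$. The profile in which player 1 picks $\theta$ and player 2 always passes is a Nash equilibrium with value zero. Let $\Pi_1$ contain the two pure strategies, and let $\Pi_2$ contain the strategy that always passes.

Some label appears more than $k$ times with probability at most $n^{k+1}/((k+1)!\,N^k)\le1/6$. Given any other sequence of labels, the law of the payoffs depends only on the first $k$ moments, so it is independent of $\theta$. The probability $q$ that the output gives to the wrong action therefore satisfies $\mathbb E q\ge5/12$.

Let $F$ be the fraction of labels with $(t_{j,\theta},t_{j,3-\theta})=(0,t_*)$. Hoeffding's inequality gives $\Pr(F<\frac12)\le e^{-N/50}<0.01$. By betting on exactly those labels, player 2 wins $Fqt_*$. Hence
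$$\mathbb E\,e\ge\frac{t_*}2\Big(\frac5{12}-0.01\Big)\ge\frac1{40k^2},$$
and some game attains at least this average.

**(b)** Use the rare-label game with $\rho=10e^{-1/(32\tau)}<10^{-3}$ and $N\ge10n^2$. We choose $g$ so that player 1's equilibrium action has mean $\theta/2$.

Against that strategy, player 2's regularized response gives weight 1 to passing. It gives each bet weight $\lambda e^{-1/(32\tau)}$ on an ordinary label, and weight $\lambda e^{-g/(2\tau)}$ on the special label. For agent QRE, $\lambda=1$. For the on-policy equilibrium, $\ln\lambda$ is the KL divergence of $(\frac34,\frac14)$ from uniform. In both cases $\lambda\in[1,2]$, and the response depends on neither $\theta$ nor $s$.

The two bets are equally likely, so ordinary labels do not affect player 1's preference. Let $\beta(g)$ be the probability of the special label given a bet. Under both definitions, player 1's regularized response has mean $\theta\tanh(\beta(g)g/\tau)$.

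At $g=0$ this mean is zero. At $g=2\tau$, the special label bets with probability at least $2/(e+2)>0.4$, while an ordinary label bets with probability at most $0.4\rho$. So $\beta(2\tau)\ge1/2$, and the mean has magnitude at least $\tanh1>1/2$. By continuity, some $g\in(0,2\tau)$ makes it exactly $\theta/2$. Fix this $g$. Let $\Pi_1$ contain the strategies with means $\pm1/2$, and let $\Pi_2$ contain the response above.

Draw $\theta$ and $s$ independently and uniformly. With probability at least $1-n\rho-n^2/N\ge0.8$, all sampled labels are ordinary and distinct. The data are then independent of $\theta$, by the hiding property. So with probability at least $0.4$, the output's mean action $\hat m$ satisfies $|\hat m-\theta/2|\ge1/2$.

In that event player 2 wins at least $1/16-1/32$ on each ordinary label by choosing the better bet, and can pass on the special label. The value of the game is nonnegative, because mean $\theta/2$ guarantees player 1 at least zero. Hence
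$$\mathbb E\,e\ge0.4\cdot\frac{1-\rho}{32}>\frac1{100},$$
and some game attains at least this average. ∎
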